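# Reusable Transfer via Homomorphisms: A Converse and a Computational Threshold

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A mapping between two Markov Decision Processes (MDPs) is most valuable when it can be reused across tasks. Homomorphisms, soft homomorphisms and bisimulation metrics give sufficient conditions for such reuse. We ask whether this structure is necessary, and how well reusability can be predicted in polynomial time. Let $\delta$ be the largest gap between the optimal values of source and target over all $H$-step tasks, and let $d$ be their bisimulation distance. We prove that $d^3 \le O(|A|\log n)^H\,\delta$, where $A$ is the action set and $n$ is the number of source states. The size of the target does not enter. Hence any sufficiently accurate reusable transfer can be rounded to an approximate discrete homomorphism. An explicit soft homomorphism shows that the base $|A|\log n$ is optimal up to a factor $O(\log\log n)$. Unless P = NP, no polynomial-time measure of similarity achieves a base below $|A|$. If actions may be remapped, none achieves any finite factor.

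**Categories and Subject Descriptors:** I.2.6 [**Artificial Intelligence**]: Learning

**General Terms:** Algorithms, Theory

**Keywords:** transfer learning, Markov decision process, soft homomorphism, bisimulation metric

## 1. INTRODUCTION

An agent that has worked out how a new environment corresponds to a familiar one should not have to do so again whenever its goal changes. In transfer learning, the correspondence is usually a mapping from the states of a *target* MDP to those of a *source* MDP, through which source values are *lifted*. We call the transfer *reusable* if the lifted values are accurate whichever task is posed.

Two questions arise. What must two MDPs share for reusable transfer to be possible? And can this be recognized efficiently? Existing theory supplies sufficient conditions. MDP homomorphisms [19] preserve optimal values, and do so for a family of tasks if they preserve the features those tasks depend on [23]. Bisimulation metrics [8, 10] measure the distance from this ideal and bound the error of transfer from above [5, 21, 22]. Sorg and Singh [20] relaxed the homomorphism to a stochastic mapping that convex programming can find, and Liu and Li [15] study linear maps of occupancy measures. Sorg and Singh proved that a soft homomorphism lifts values accurately if it is nearly deterministic. They proposed that one soft mapping could serve many tasks, and left open the efficient learning of action mappings. These results do not say whether a large bisimulation distance, or a very stochastic mapping, must cost anything on any task.

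Converses have mostly been studied for uncontrolled processes, starting with Blackwell [4]. Convergence of all optimal stopping values is equivalent to convergence in the adapted Wasserstein distance, a counterpart of the bisimulation metric [2]. Nested menus of choices can make an agent reveal all of its higher-order beliefs [7]. For controlled systems, dominance in all contexts is characterized by a simulation relating states to distributions [16]. These statements are exact or topological. A rate is known when the state is simply the observed history [1]. We know of no rate for MDPs whose states hold more information than the shared features show, which is the case in which a mapping has to be found.

We answer both questions, in three parts. First, the worst-case value gap $\delta$ and the bisimulation distance $d$ satisfy, for every $\beta\in(0,1]$,

$$\frac{d^{\,2+\beta}}{43\,\kappa^H}\;\le\;\delta\;\le\; d,\qquad \kappa=\frac{C\,|A|\ln(n+1)}{\beta^2},\tag{1}$$

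where $C$ is an absolute constant. A task of polynomial size witnesses the left inequality. The same proof reverses the bound of Sorg and Singh: a sufficiently reusable soft homomorphism is nearly deterministic up to bisimilarity. Second, an example shows that the base $\kappa$ and the exponent $2$ are nearly optimal. Third, it is NP-hard to predict $\delta$ with any base smaller than $|A|$. The bisimulation metric is therefore an optimal polynomial-time predictor of reusable transfer, up to a factor $O(\log n)$ in the base.

### 1.1 Background on Homomorphisms and Metrics

A *domain* $\langle S,A,T,\ell\rangle$ is a finite MDP whose reward has been replaced by a *label* $\ell(s)$, the feature of the state to which tasks may refer. The target has states $S$. The source has states $X$, with $n=|X|$. The two share their actions and their label set. We write $Z$ for the disjoint union of $S$ and $X$, and use $T$ and $\ell$ on all of $Z$.

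Distributions are row vectors, functions are column vectors, and $T^a$ is the transition matrix of action $a$. Thus $pv$ is the mean of $v$ under $p$, and $pT^a$ is a next-state distribution. A state is identified with its point mass.

*Definition 1.* A *soft homomorphism* assigns to each $s\in S$ a distribution $f_s$ on $X$ such that, for all $x\in X$ and $a\in A$,

$$f_s(x)>0\;\Rightarrow\;\ell(x)=\ell(s),\qquad f_sT^a=\sum_{s'\in S}T(s,a,s')\,f_{s'}.\tag{2}$$

It is a *discrete* homomorphism if every $f_s$ is a point mass. We write $\mu f=\sum_s\mu(s)f_s$.

The first constraint is the reward constraint of [20], imposed for every reward that depends on the label. The original definition, with rewards in $[0,1]$, is a special case. To see this, let each step end the process with probability $1-\gamma$, in a state labeled "win" with probability $R(s,a)$ and "lose" otherwise.

*Definition 2.* The $h$-step *bisimulation metric* has $d_h(s,y)=1$ if $\ell(s)\ne\ell(y)$. For equal labels, $d_0(s,y)=0$ and

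$$d_h(s,y)=\max_{a\in A}\;d_{h-1}(sT^a,\,yT^a).$$

For distributions, $d_h(p,p')$ is the least expected $d_h$-distance under a coupling of $p$ and $p'$.

By Kantorovich duality, $d_h(p,p')$ is the maximum of $p'g-pg$ over functions $g$ that are 1-Lipschitz for $d_h$. Each $d_h$ is a pseudometric, and $d_h\le d_{h+1}\le1$. Two states are *bisimilar* if their distance is zero for every $h$.

## 2. REUSABLE TRANSFER

We first define the tasks over which transfer should hold. We then build tasks that pay the agent for naming its own state, and use them to prove (1).

### 2.1 Tasks

A task is a controller that runs alongside either domain. It sees labels and actions, while the agent also sees the state.

*Definition 3.* A *task* is a finite rooted acyclic graph. Each node has a value $v:Z\to[0,1]$, determined by the values $v_i$ of its children:

- a *payoff* node has a constant value in $[0,1]$;
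- a *choice* node has $v=\max_i v_i$;
- a *chance* node has $v=\sum_i\pi_iv_i$ for a fixed probability vector $\pi$;
- a *test* node has one child per label, and $v(s)=v_{\ell(s)}(s)$;
- an *action* node for $a$ has one child, and $v=T^av_1$.

The value of the task is that of its root. It is an *$h$-step* task if no path contains more than $h$ action nodes.

These equations are the Bellman equations of an MDP on pairs of a state and a node. Tasks include normalized finite-horizon rewards, sequences of subgoals, and uses of the domain inside a larger decision problem. Choice nodes are essential to any converse. With a single action, a state about to toss a fair coin produces the same labels as an even mixture of two states whose outcomes are already fixed, although the distance between the two is $1/2$.

For start distributions $\mu$ on $S$ and $\nu$ on $X$, the *transfer gap* is

$$\delta_H(\mu,\nu)=\sup\{\,|\nu v-\mu v| : v\text{ is the value of an $H$-step task}\,\}.$$

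If $\nu=\mu f$, then $\nu v$ is the value lifted through $f$, and $\delta_H$ is its worst-case error. The first lemma is the standard sufficiency argument [8, 10].

LEMMA 1. *The value of an $h$-step task is 1-Lipschitz for $d_h$. Hence $\delta_H(\mu,\nu)\le d_H(\mu,\nu)$.*

PROOF. Use induction on nodes. States with different labels are at distance 1, so only pairs with equal labels need checking. Constants, maxima and averages preserve the bound. A test sends both states to the same child. At an action node, $|sT^av_1-yT^av_1|\le d_{h-1}(sT^a,yT^a)\le d_h(s,y)$. □

We also need a one-sided gap. Let $e_h(p,p')$ be the supremum of $pv-p'v$ over $h$-step tasks, and let $e=\sup_he_h$. Both are nonnegative and jointly convex. Write $p\preceq p'$ if $e(p,p')=0$. The next lemma extends the argument of Lemma 1 in [20] to tasks.

LEMMA 2. *(a) If every state in the support of $\rho$ has label $\ell(s)$, then $e_0(s,\rho)=0$ and $e_h(s,\rho)\le\max_ae_{h-1}(sT^a,\rho T^a)$. (b) If $f$ is a soft homomorphism, then $s\preceq f_s$ for all $s\in S$.*

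PROOF. Let $\eta\ge0$ be the bound claimed in (a). We show $v(s)\le\rho v+\eta$ by induction on nodes. Payoff, chance and test nodes are immediate, and action nodes follow from the definition of $\eta$. At a choice node, the child $i$ that is best at $s$ gives $v(s)=v_i(s)\le\rho v_i+\eta\le\rho v+\eta$.

For (b), part (a), equation (2) and convexity give $e_h(s,f_s)\le\max_{s'}e_{h-1}(s',f_{s'})$. This is zero by induction on $h$. □

### 2.2 Scoring Rules

It helps to rescale payoffs. An $h$-step *score of stake* $B$ is a function $B(2v-1)$, where $v$ is the value of an $h$-step task. Scores can be combined as follows.

- A constant $c$ is a score of any stake at least $|c|$.
- A stake can be increased, by mixing the task with the payoff $1/2$.
- A maximum of scores of stake $B$ has stake $B$.
- If $u_i$ has stake $B_i$ and $w_i>0$, then $\sum_iw_iu_i$ has stake $\sum_iw_iB_i$. Use a chance node with probabilities proportional to $w_iB_i$.
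- $T^au$ has the stake of $u$ and takes one more step.

Each operation adds $O(1)$ nodes per operand, and existing nodes can be shared.

*Definition 4.* An *$(h,\varepsilon)$-rule* of stake $B$ is a family $(v_y)_{y\in Z}$ of $h$-step scores of stake $B$ such that $v_s(s)\ge v_y(s)$ for all $s,y\in Z$, and

$$v_s(s)-v_y(s)\;\ge\;d_h(s,y)^2-\varepsilon^2\qquad\text{whenever }s\in X\text{ or }y\in X.\tag{3}$$

In words, an agent in state $s$ names a state $y$ and then plays the task $v_y$. Telling the truth is optimal, and a lie costs about its squared distance. Rules are built from nested menus, as in Chambers and Lambert [7]. The difficulty is to keep the stake small relative to the cost of a lie.

Fix $\beta\in(0,1]$. Precisions $\varepsilon$ are always of the form $2^{-k}$ with $k\ge0$. We use one published fact [3, 13]. For $\tau\ge2$, the function $\Phi(\theta)=\frac12\|\theta\|_\tau^2$ is differentiable and satisfies

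$$\Phi(\theta+\xi)\le\Phi(\theta)+\langle\nabla\Phi(\theta),\xi\rangle+\tfrac{\tau-1}{2}\|\xi\|_\tau^2.\tag{4}$$

Lemma 3 turns rules for naming a state into scores for naming a distribution. Lemma 4 applies it to next-state distributions.

LEMMA 3. *Let $B\ge1$, and suppose an $(h,r)$-rule of stake $Br^{-\beta}$ exists for each $r\in\{1,\frac12,\dots,\frac{\varepsilon}{16}\}$. Then each distribution $p$ on $Z$ can be assigned an $h$-step score $u_p$ of stake $448B\varepsilon^{-\beta}/\beta$ such that $p'(u_{p'}-u_p)\ge0$ for all $p,p'$. If $p$ or $p'$ is supported on $X$, then also*

$$c\;p'(u_{p'}-u_p)\ge d_h(p,p')^2-\varepsilon^2,\qquad c=70000\,\ln(n+1)/\beta.\tag{5}$$

PROOF. Let $r_l=2^{-l}$ for $l=0,\dots,\Lambda$, where $r_\Lambda=\varepsilon/16$. Define weights $w_l=(r_l/r_\Lambda)^{\beta/2}$. They decrease in $l$, and

$$\sum_l 1/w_l\le\frac1{1-2^{-\beta/2}}\le\frac4\beta.\tag{6}$$

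Let $(v^l_y)$ be the $(h,r_l)$-rule and put $V^l=\max_{y\in Z}v^l_y$, so that $V^l(s)=v^l_s(s)$. Add a symbol $*$, meaning that no source state is close, with score $v^l_*=V^l-4r_l^2$. Let $X^+=X\cup\{*\}$.

The agent will report one element $z_l\in X^+$ at each scale. Let $z_{-1}$ be a fixed source state. Take $\tau=4\ln(n+1)\ge2$. For arrays $\theta_l\in\mathbb R^{X^+\times X^+}$, define

$$U_\theta(s)=\max_{z_0,\dots,z_\Lambda}\;\sum_{l=0}^{\Lambda}w_l\Big[v^l_{z_l}(s)+r_l^2\,\theta_l(z_{l-1},z_l)-r_l^2\,\Phi(\theta_l)\Big].\tag{7}$$

The map $\theta\mapsto pU_\theta$ is continuous and tends to $-\infty$ as $\|\theta\|\to\infty$. Let $\theta(p)$ be a maximizer, and set $u_p=U_{\theta(p)}$. Then $p'(u_{p'}-u_p)\ge0$.

Now fix $p$ and $p'$, and let $\theta=\theta(p)$. For each $s\in Z$, fix reports $z_l(s)$ attaining the maximum in (7). Let $p_l$ and $p'_l$ be the laws of the pair $(z_{l-1}(s),z_l(s))$ when $s$ is drawn from $p$ and from $p'$. Put $\Delta_l=\|p'_l-p_l\|_1$.

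*Step 1: a change in the law of the reports is costly.* The fixed reports remain available when $\theta$ changes. So for any $\xi$,

$$p'U_{\theta+\xi}\ge p'U_\theta+\sum_lw_lr_l^2\big[\langle p'_l,\xi_l\rangle-\Phi(\theta_l+\xi_l)+\Phi(\theta_l)\big].\tag{8}$$

The same holds with $p$ in place of $p'$. Since $\theta$ is optimal for $p$, each $\theta_l$ maximizes $\langle p_l,\cdot\rangle-\Phi$, and so $\nabla\Phi(\theta_l)=p_l$. By homogeneity of $\Phi$,

$$\|\theta_l\|_\tau^2=\langle p_l,\theta_l\rangle\le\|\theta_l\|_\infty\le\|\theta_l\|_\tau .$$

Therefore $\|\theta_l\|_\infty\le\|\theta_l\|_\tau\le1$.

Take $\xi_l=t_l\operatorname{sign}(p'_l-p_l)$ with $t_l=\Delta_l/(\mathrm e\tau)$. The array has $(n+1)^2$ entries, so $\|\xi_l\|_\tau^2\le\mathrm e\,t_l^2$. By (4), the bracket in (8) is at least $t_l\Delta_l-\mathrm e\tau t_l^2/2$. As $p'u_{p'}\ge p'U_{\theta+\xi}$, we get

$$p'(u_{p'}-u_p)\ge\frac1{2\mathrm e\tau}\sum_lw_lr_l^2\Delta_l^2.\tag{9}$$

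*Step 2: the reports are accurate.* Changing $z_l$ alone alters the terms of (7) that involve $\theta$ by at most $2w_lr_l^2(1+\frac14)\le3w_lr_l^2$. Hence

$$v^l_{z_l(s)}(s)\ge v^l_y(s)-3r_l^2\qquad\text{for all }y\in X^+.$$

If $s\in X$, taking $y=s$ shows that $z_l(s)\ne *$. For any $s$ with $z_l(s)\in X$, taking $y=*$ gives $V^l(s)-v^l_{z_l(s)}(s)\le7r_l^2$. By (3),

$$d_h(s,z_l(s))\le\sqrt8\,r_l\le3r_l.\tag{10}$$

*Step 3: the reports control the distance.* This is a multiscale estimate in the manner of Dudley [9]. Let $g$ be 1-Lipschitz for $d_h$. Define $\psi_l(y,y')=g(y')-g(y)$ if $y,y'\in X$ and $d_h(y,y')\le9r_l$, and $\psi_l(y,y')=0$ otherwise. Then $|\psi_l|\le9r_l$. We claim that for every $s$, writing $z_l=z_l(s)$,

$$\Big|g(s)-g(z_{-1})-\sum_l\psi_l(z_{l-1},z_l)\Big|\le3r_\Lambda+11\sum_lr_l\,\mathbf 1[z_l=*].\tag{11}$$

If $z_{l-1},z_l\in X$, they are within $9r_l$ of each other. This follows from (10) for $l\ge1$ and from $d_h\le1$ for $l=0$. So if no report is $*$, the sum telescopes to $g(z_\Lambda)-g(z_{-1})$, and (10) gives the claim.

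Otherwise let $j$ be the first index with $z_j=*$. The terms before $j$ telescope to $g(z_{j-1})-g(z_{-1})$, and $|g(s)-g(z_{j-1})|\le6r_j$. Terms $j$ and $j+1$ vanish. The later terms total at most $9r_j/2$ in absolute value. This proves (11).

Suppose $p$ or $p'$ is supported on $X$. That distribution never reports $*$, so the other has $z_l=*$ with probability at most $\Delta_l$. Averaging (11) under both and maximizing over $g$ gives

$$d_h(p,p')\le6r_\Lambda+20\sum_lr_l\Delta_l.$$

By Cauchy–Schwarz and (6),

$$d_h(p,p')^2\le72r_\Lambda^2+\frac{3200}{\beta}\sum_lw_lr_l^2\Delta_l^2.$$

Since $72r_\Lambda^2\le\varepsilon^2$ and $6400\,\mathrm e\tau/\beta\le c$, inequality (9) yields (5).

*Step 4: stake and size.* The bracket in (7) is a score of stake $Br_l^{-\beta}+4+1+\frac12\le7Br_l^{-\beta}$. Also $w_lr_l^{-\beta}=r_\Lambda^{-\beta}/w_l$. By (6), $u_p$ has stake at most $28Br_\Lambda^{-\beta}/\beta\le448B\varepsilon^{-\beta}/\beta$. Only consecutive reports interact in (7). Dynamic programming over $l$ therefore builds $u_p$ from the scores $v^l_y$, $y\in X^+$, with $O(\Lambda n^2)$ further nodes. □

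LEMMA 4. *Let $\kappa=C|A|\ln(n+1)/\beta^2$ with $C=4\cdot10^7$. For all $h$ and $\varepsilon$ there is an $(h,\varepsilon)$-rule of stake $\kappa^h\varepsilon^{-\beta}$. Its size is polynomial in $|Z|$, $|A|$, $h$ and $\log(1/\varepsilon)$.*

PROOF. For the base case take $v_y(s)=\mathbf 1[\ell(s)=\ell(y)]$. For the induction step, apply Lemma 3 at horizon $h-1$ with $B=\kappa^{h-1}$, and define

$$v_y(s)=\mathbf 1[\ell(s)=\ell(y)]+c\sum_{a\in A}sT^a\,u_{yT^a}.$$

Then

$$v_s(s)-v_y(s)=\mathbf 1[\ell(s)\ne\ell(y)]+c\sum_{a\in A}sT^a\,(u_{sT^a}-u_{yT^a}),$$

and every term is nonnegative. If the labels differ, the first term gives (3). Otherwise, apply (5) to the action attaining $d_h(s,y)$. This is allowed because $sT^a$ or $yT^a$ is supported on $X$ whenever $s$ or $y$ is in $X$.

The stake is at most $1+448\,c\,|A|\,\kappa^{h-1}\varepsilon^{-\beta}/\beta\le\kappa^h\varepsilon^{-\beta}$. For $\varepsilon=2^{-k}$, the whole construction needs one rule for each horizon up to $h$ and each precision $2^{-j}$ with $j\le k+4h$. Each rule uses $|Z||A|$ scores $u_p$, so the total size is polynomial. □

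### 2.3 Error Bounds

A rule makes the agent name its state almost truthfully, so a task can pay a Lipschitz function of a state that it cannot see. The proof below uses this to approximate a Lipschitz function by a difference of two task values, in analogy with approximation by differences of convex functions [6].

THEOREM 1. *Let $\mu$ and $\nu$ be start distributions on the target and the source, and let $d=d_H(\mu,\nu)$. Then*

$$\frac{d^{\,2+\beta}}{43\,\kappa^H}\le\delta_H(\mu,\nu)\le d.$$

*If $d>0$, the lower bound is witnessed by a task of size polynomial in $|Z|$, $|A|$, $H$ and $\log(1/d)$.*

PROOF. The upper bound is Lemma 1. Assume $d>0$ and choose a precision $\varepsilon\in(d/4,d/2]$. Let $(v_y)$ be the $(H,\varepsilon)$-rule of Lemma 4. Its stake $B$ satisfies $1\le B\le4\kappa^Hd^{-\beta}$. Choose a 1-Lipschitz $g$ with $\nu g-\mu g=d$, shifted to take values in $[0,1]$. Define

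$$V=\max_{y\in Z}v_y,\qquad V^g=\max\Big\{V,\;\max_{x\in X}\big[v_x+2d\,g(x)\big]\Big\}.$$

These are scores of stakes $B$ and $3B$.

For $x\in X$, naming $x$ gives $V^g(x)\ge V(x)+2d\,g(x)$. For $s\in S$ and $x\in X$, write $t=d_H(s,x)$. By (3),

$$v_x(s)+2d\,g(x)\le V(s)-t^2+\varepsilon^2+2d\,g(s)+2dt\le V(s)+2d\,g(s)+d^2+\varepsilon^2.$$

The right side is also at least $V(s)$, so it bounds $V^g(s)$. Averaging the two estimates,

$$(\nu-\mu)(V^g-V)\ge2d^2-d^2-\varepsilon^2\ge\tfrac34d^2.$$

Let $\delta'$ be the larger value gap of the two tasks underlying $V^g$ and $V$. The left side is at most $(6B+2B)\delta'$. Hence $\delta'\ge3d^2/(32B)\ge d^{2+\beta}/(43\kappa^H)$. □

The theorem assumes no mapping between the domains. It therefore constrains every method that transfers optimal values from $\nu$ to $\mu$.

With discounting, the bound becomes a power law. Call the domains *$\gamma$-discounted*, for $0<\gamma<1$, if each step enters an absorbing terminal state with probability at least $1-\gamma$, and terminal labels appear only on terminal states. Let $d_\infty$ and $\delta_\infty$ be the suprema over $H$.

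COROLLARY 1. *For $\gamma$-discounted domains, with $\kappa$ taken at $\beta=1$,*

$$\delta_\infty\le d_\infty\le\frac5\gamma\,\delta_\infty^{\,\alpha},\qquad\alpha=\frac{\ln(1/\gamma)}{\ln(\kappa/\gamma^3)}.$$

PROOF. On a pair of states that includes a terminal state, all the $d_h$ agree. Under any coupling, the next pair avoids the terminal states with probability at most $\gamma$. Using couplings that are optimal for $d_{h-1}$, induction gives $d_\infty\le d_h+\gamma^h$. So $d_\infty\le\gamma^H+(43\kappa^H\delta_\infty)^{1/3}$ for every $H$, which settles the case $\delta_\infty=0$. Otherwise write $\delta_\infty=(\gamma^3/\kappa)^t$ and take $H=\lfloor t\rfloor$. The right side is at most $(1/\gamma+4)\gamma^t$, and $\gamma^t=\delta_\infty^\alpha$. □

For a soft homomorphism we obtain a converse at each state. We measure the softness of $f$ at $s$ by

$$\sigma_f(s)=\Big(\sum_{x\in X}f_s(x)\,d_H(s,x)^2\Big)^{1/2}.$$

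In words, spreading $s$ over source states counts only to the extent that they behave differently from $s$.

THEOREM 2. *For each precision $\varepsilon$ there is a single $H$-step task, with value $v$, such that every soft homomorphism $f$ and every $s\in S$ satisfy*

$$f_sv-v(s)\ge\frac{\varepsilon^\beta}{2\kappa^H}\big(\sigma_f(s)^2-\varepsilon^2\big).$$

*Consequently, the worst-case error of the lifted value at $s$, over $H$-step tasks, lies between $\sigma_f(s)^{2+\beta}/(11\kappa^H)$ and $\sigma_f(s)$.*

PROOF. Take the $(H,\varepsilon)$-rule of Lemma 4, and let $v$ be the task value underlying $V=\max_yv_y$. Lemma 2(b) gives $f_sv_s\ge v_s(s)=V(s)$. By (3),

$$f_sV-V(s)\ge\sum_{x\in X}f_s(x)\big[v_x(x)-v_s(x)\big]\ge\sigma_f(s)^2-\varepsilon^2.$$

Dividing by twice the stake proves the first claim. If $\sigma_f(s)>0$, choosing $\varepsilon\in(\sigma_f(s)/4,\sigma_f(s)/2]$ gives the lower bound. The upper bound follows from Lemma 1 and Jensen's inequality. □

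COROLLARY 2. *Suppose no two distinct source states are bisimilar. A soft homomorphism lifts the value of every task exactly if and only if it is discrete.*

PROOF. If lifting is exact, Theorem 2 shows that every state in the support of $f_s$ is bisimilar to $s$, so there is only one. If $f$ is discrete, then (2) and induction give $d_h(s,f_s)=0$ for all $h$, and Lemma 1 applies. □

### 2.4 Tightness

Theorem 3 shows that the factor $\kappa^H$ cannot be substantially reduced. A soft homomorphism can be exponentially accurate on every task even though each start state is far from every source state.

THEOREM 3. *Let $H,L,|A|\ge1$ and let $q>2L$ be prime. There are domains with at most $2H|A|q^{4L}$ states each, a start distribution $\mu$, and a soft homomorphism $f$ such that*

$$\delta_\infty(\mu,\mu f)\le(|A|L)^{1-H},$$

*while $d_H(s,x)\ge(1-2L/q)^H$ for all $s$ in the support of $\mu$ and all $x\in X$.*

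PROOF. *A set system.* Take a complete tree of depth $L$ in which the children of each internal node are indexed by $\mathbb F_q^2$. Identify each node with the set of leaves below it. There are $q^{2L}$ leaves, and equally many polynomials over $\mathbb F_q$ of degree at most $2L$ with zero constant term. Assign a distinct such polynomial $\pi_i$ to each leaf $i$.

As in the designs of [17], the graphs of $\pi_i+b$, for $b\in\mathbb F_q$, split the children of an internal node into $q$ groups of size $q$. Call the union of a group an *$i$-part*. Let $\mathcal J$ consist of all nodes and all parts. Then $|\mathcal J|\le2q^{2L}+2q^{4L-1}\le q^{4L}$, and distinct $J,J'\in\mathcal J$ satisfy

$$|J\cap J'|\le\frac{2L}{q}\max(|J|,|J'|).\tag{12}$$

Indeed, the sizes of nodes are even powers of $q$ and the sizes of parts are odd powers, so unequal sizes differ by a factor of at least $q$. Distinct sets of equal size are disjoint unless they are parts of the same node. Two such parts share at most $2L$ of their $q$ children, because distinct polynomials of degree at most $2L$ agree at no more than $2L$ points. In particular, no set is both an $i$-part and an $i'$-part for $i\ne i'$.

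*The states.* Let $A=\{1,\dots,|A|\}$. Each layer $h$ carries distributions $\bot^h$, $\top^h$, and $\nu^h_i$ for every leaf $i$. Layer 0 consists of absorbing states with distinct labels, one for each leaf and one extra. Here $\nu_i^0$ is the state of leaf $i$, and $\bot^0=\top^0$ is the extra state.

For $1\le h\le H$, layer $h$ has states $(a,J)\in A\times\mathcal J$. All of these carry one new, blank label. From $(a,J)$, action $b$ leads to

$$\top^{h-1}\ \text{ if }b<a,\qquad\frac1{|J|}\sum_{i\in J}\nu_i^{h-1}\ \text{ if }b=a,\qquad\bot^{h-1}\ \text{ if }b>a.$$

Within layer $h$, let $P_{a,j}$ be uniform on the states $(a,J)$ with $J$ a node of depth $j$. Let $P^i_{a,j}$ be uniform on those with $J$ an $i$-part of a node of depth $j$. Define $\bot^h$, $\nu_i^h$ and $\top^h$ as the averages of $P_{a,j}$, $P^i_{a,j}$ and $P_{a,j+1}$, respectively, over $a\in A$ and $0\le j<L$.

*The values are close.* Suppose $J$ is split into equal pieces from $\mathcal J$. Then $(a,J)$ and the uniform distribution on its pieces have the same next-state distribution under every action. Lemma 2(a) gives $P_{a,j}\preceq P^i_{a,j}\preceq P_{a,j+1}$. Hence $\bot^h\preceq\nu_i^h\preceq\top^h$ for all $h\ge1$.

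Let $h\ge2$. Every next-state distribution from layer $h$ lies between $\bot^{h-1}$ and $\top^{h-1}$ in the order $\preceq$. Lemma 2(a) now has two consequences. First, $(a,J)\preceq(a+1,J')$ for all $J,J'$, so $P_{a,L}\preceq P_{a+1,0}$. Second, the values of any two states of layer $h$ differ by at most $e(\top^{h-1},\bot^{h-1})$. For every task,

$$(\top^h-\bot^h)v=\frac{\sum_a(P_{a,L}-P_{a,0})v}{|A|L}\le\frac{(P_{|A|,L}-P_{1,0})v}{|A|L}\le\frac{e(\top^{h-1},\bot^{h-1})}{|A|L}.$$

Since $e(\top^1,\bot^1)\le1$, we get $e(\top^H,\bot^H)\le(|A|L)^{1-H}$.

*The states are far apart.* We claim that distinct states of layer $h$ have $d_h\ge(1-2L/q)^h$. This holds for $h=0$. The supports of the $\nu_i^{h-1}$ are disjoint from one another and from those of $\bot^{h-1}$ and $\top^{h-1}$. Apply action $a$ to distinct states $(a,J)$ and $(a',J')$. The total variation distance between the results is 1 if $a\ne a'$. If $a=a'$, it is at least $1-2L/q$ by (12). Every coupling therefore produces distinct states with at least this probability, and the claim follows by induction. States in different layers have $d_H=1$, because they leave the blank label at different times.

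*The mapping.* Fix a leaf $i$. The source consists of layers $0,\dots,H-1$ and the support of $\nu_i^H$. The target consists of a copy of those layers and the support of $\mu=\bot^H$. Let $f$ be the identity below layer $H$, and let it send $(a,J)$ in layer $H$ to the uniform distribution on its $i$-parts. Constraint (2) holds and $\mu f=\nu_i^H$, so both bounds follow. □

Choose $q$ between $4LH$ and $8LH$, so that all these distances are at least $1/2$. If $L\ge\max(2,H,\ln|A|)$, then $\ln n=O(L\ln L)$. The factor $\kappa^H$ in Theorem 1 therefore cannot be reduced below

$$\Omega\!\left(\frac{|A|\ln n}{\ln\ln n}\right)^{H-1}.$$

The exponent $2+\beta$ cannot be reduced below 2 either. Consider one-action states that toss a coin of bias $j/2k$, for $0\le j\le2k$. Let $\mu$ be uniform on odd $j$, and let $\nu$ split each odd $j$ evenly between its two neighbors. Then $d_1=1/2k$. Task values are convex and 1-Lipschitz in the bias, so their second differences telescope to give $\delta_1\le1/(2k^2)=2d_1^2$, while $n=O(k)$.

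## 3. ALGORITHMS AND THEIR LIMITS

In this section both models are given, with rational probabilities, and $H$ is written in unary. Theorem 1 yields a polynomial-time test of reusability and a rounding algorithm. We then show that no efficient test is substantially better.

### 3.1 Rounding to a Discrete Homomorphism

The metrics $d_0,\dots,d_H$ can be computed by solving $H|Z|^2|A|$ transportation problems. If the transition probabilities have common denominator $N$, the values of $d_h$ on states are multiples of $N^{-h}$. The exact computation therefore takes polynomial time. By Theorem 1 with $\beta=1$, comparing $d_H(\mu,\nu)$ with $\eta$ distinguishes

$$\delta_H\ge\eta\qquad\text{from}\qquad\delta_H<\frac{\eta^3}{43}\,\big(C|A|\ln(n+1)\big)^{-H}.\tag{13}$$

The same computation gives a mapping. Let $\phi_k(s)$ be a source state nearest to $s$ in $d_k$, and write $\phi_k(p)$ for the image of a distribution $p$.

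THEOREM 4. *Let $D=(43\kappa^H\delta_H(\mu,\nu))^{1/(2+\beta)}$. Let $s_t$ be the state at time $t\le H$ under any policy started from $\mu$, and put $k=H-t$. Then*

$$\Pr\big[\ell(\phi_k(s_t))\ne\ell(s_t)\big]\le\mathbb E\,d_k(s_t,\phi_k(s_t))\le D,$$

*and for $t<H$,*

$$\mathbb E\,\max_{a\in A}\;d_{k-1}\big(\phi_k(s_t)T^a,\;\phi_{k-1}(s_tT^a)\big)\le2D.$$

PROOF. The function $\rho_k(s)=\min_{x\in X}d_k(s,x)$ is 1-Lipschitz for $d_k$ and vanishes on $X$. So $\mu\rho_H\le d_H(\mu,\nu)\le D$, and for every action

$$sT^a\rho_{k-1}\le d_{k-1}(sT^a,\phi_k(s)T^a)\le\rho_k(s).$$

Thus $\rho_{H-t}(s_t)$ is a supermartingale under every policy, which gives the first claim. Also $d_{k-1}(sT^a,\phi_{k-1}(sT^a))\le sT^a\rho_{k-1}\le\rho_k(s)$. The triangle inequality gives the second claim. □

In words, the discrete maps $\phi_k$ satisfy both constraints of (2) approximately, along the trajectories of every policy.

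### 3.2 Hardness of Better Predictions

Theorem 3 limits the bisimulation metric, but a stronger relaxation might escape that example. The next theorem limits every polynomial-time method.

THEOREM 5. *Fix a rational $\eta\in(0,\frac12)$. It is NP-hard to distinguish*

$$\delta_H(\mu,\nu)\ge1-\eta\qquad\text{from}\qquad\delta_\infty(\mu,\nu)\le\big((1-\eta)|A|\big)^{-H}.$$

*This holds for each fixed $|A|\ge2$, and the reduction runs in time polynomial in $|A|$. It holds even if the input includes a soft homomorphism $f$ with $\nu=\mu f$.*

PROOF. Take a 3-CNF formula with $k$ variables and $m$ clauses. Let $\zeta=\eta/2$ and $R=\lceil m\ln(1/\zeta)\rceil$.

*The base.* Create $\lceil1/\zeta\rceil$ absorbing states with distinct labels. All other states are blank. For each absorbing state, create an *informed* state that moves to it, and let $I$ be uniform on the informed states. An *uninformed* state $o$ moves to a uniformly random absorbing state. By Lemma 2(a), $o\preceq I$.

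Next create three corridors, each lasting $Rk$ steps, with start distributions $\bot^0$, $\nu^0$ and $\top^0$. The first two are paths that ignore the actions. The first ends in $o$, and the second ends in $(1-\zeta)I+\zeta o$.

The third corridor uses the random-clause test of [18]. It runs $R$ rounds. In each round it draws a fresh uniform clause and reads $k$ actions as an assignment, with action 1 meaning true and any other action meaning false. It ends in $I$ if some round violates its clause, and in $o$ otherwise. Its state holds the time, the clause and two bits, so it has at most $4mRk$ states.

Suppose the formula is unsatisfiable. Under any fixed sequence of actions, the third corridor ends in $I$ with probability at least $1-(1-1/m)^R\ge1-\zeta$. So for every complete action sequence, the three final distributions are ordered by $\preceq$. Before the end, each of the first two corridors occupies a single state. Backward induction on prefixes of the sequence, using Lemma 2(a), gives

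$$\bot^0\preceq\nu^0\preceq\top^0.\tag{14}$$

Suppose instead that the formula is satisfiable. Consider the task that plays a satisfying assignment $R$ times, lets the agent guess a label, takes one more step, and pays 1 for a correct guess. It takes $H_0=Rk+1$ steps, and its value $v^0$ satisfies

$$\nu^0v^0\ge1-\zeta,\qquad\bot^0v^0\le\zeta,\qquad\top^0v^0\le\zeta.\tag{15}$$

*Amplification.* For $h=1,\dots,H_1$, add a layer of states $j\in\{\frac12,1,\frac32,\dots,|A|+\frac12\}$. From state $j$, action $b$ leads to

$$\top^{h-1}\ \text{ if }b<j,\qquad\nu^{h-1}\ \text{ if }b=j,\qquad\bot^{h-1}\ \text{ if }b>j.$$

For $a$ uniform in $A$, let $\bot^h$, $\nu^h$ and $\top^h$ be the laws of $a-\frac12$, $a$ and $a+\frac12$.

If (14) holds at layer $h-1$, Lemma 2(a) shows that the states of layer $h$ increase with $j$ in the order $\preceq$. So (14) holds at layer $h$. Moreover, $\top^h-\bot^h$ involves only the two extreme states, so

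$$e(\top^h,\bot^h)=\frac{e\big(|A|+\tfrac12,\,\tfrac12\big)}{|A|}\le\frac{e(\top^{h-1},\bot^{h-1})}{|A|}.$$

If (15) holds at layer $h-1$, put $v^h=\max_bT^bv^{h-1}$. This is at least $1-\zeta$ at the integer states of layer $h$ and at most $\zeta$ at the others. So (15) holds at layer $h$.

Let $H_1=\lceil H_0\ln|A|/\eta\rceil$, $H=H_0+H_1$, $\mu=\bot^{H_1}$ and $\nu=\nu^{H_1}$. A satisfiable formula gives $\delta_H\ge1-2\zeta=1-\eta$. An unsatisfiable one gives $\delta_\infty\le|A|^{H_0-H}$, and $|A|^{H_0}\le\mathrm e^{\eta H}\le(1-\eta)^{-H}$.

*The mapping.* The source is the domain just built. The target is a copy of it, on which $f$ is the identity, together with *marked* duplicates of $o$, of the first corridor, and of each state $a-\frac12$. The marked corridor ends in the marked $o$. The marked $a-\frac12$ in layer $h$ moves under action $a$ to the marked version of $\bot^{h-1}$. All other transitions of marked states are those of their originals, into unmarked states.

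Marking changes no values, so we may place $\mu$ on the marked states. Let $f$ send the marked $a-\frac12$ to $a$, the marked corridor to the second corridor, and the marked $o$ to $(1-\zeta)I+\zeta o$. Then $f$ carries each marked $\bot^h$ to $\nu^h$. Constraint (2) follows at every state, and $\mu f=\nu$. □

Together, (13) and Theorem 5 place the base of the computational threshold between $|A|$ and $C|A|\ln(n+1)$. When $|A|$ grows faster than every power of $\log n$, the two ends meet at $\delta=|A|^{-(1+o(1))H}$.

COROLLARY 3. *Fix $|A|\ge2$ and assume P $\ne$ NP. No polynomial-time computable quantity $D\ge\delta_H$ satisfies $D^p\le c\,b^H\delta_H$ for positive constants $p$, $c$ and $b<|A|$. For $\gamma$-discounted domains with rational $\gamma$, no polynomial-time computable $D\ge\delta_\infty$ satisfies $D\le c\,\delta_\infty^{\alpha}$ with $\alpha>\ln(1/\gamma)/\ln|A|$.*

PROOF. Choose $\eta$ with $(1-\eta)|A|>b$. For large $H$, such a $D$ would separate the two cases of Theorem 5.

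For the second claim, add termination with probability $1-\gamma$ to every step of the reduction. This multiplies the gap of the exhibited task by $\gamma^H$. It does not increase $\delta_\infty$, because a task can simulate termination with chance nodes. Now choose $\eta$ with $((1-\eta)|A|)^{-\alpha}<\gamma$. □

#### Action Mappings

If transfer may rename actions separately in each state, tasks should not refer to actions by name. Call a task *action-blind* if it uses action nodes only in the combination $\max_aT^av$. Let $\delta^{\mathrm{blind}}_H$ be the transfer gap over these tasks.

COROLLARY 4. *For every fixed rational $\eta\in(0,\frac12)$, it is NP-hard to distinguish $\delta_H^{\mathrm{blind}}\ge1-\eta$ from $\delta_H^{\mathrm{blind}}=0$, even with two actions.*

PROOF. Use the base construction of Theorem 5. Duplicate the states entered during the $Rk$ corridor steps so that their labels show the truth value just played. All three corridors show the same labels under the same actions, so the proof of (14) is unchanged.

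Let the target start at a blank state $s$ whose actions both lead to $\top^0$. Let the source start at a blank state $x$ whose actions lead to $\nu^0$ and $\top^0$. Take $H=H_0+1$.

If the formula is unsatisfiable, (14) gives $\max_axT^av=\top^0v=\max_asT^av$ for every task value $v$. By induction on nodes, every action-blind task has equal values at $s$ and $x$. If it is satisfiable, pay 1 when the labels spell a fixed satisfying assignment $R$ times and the final guess is correct. This action-blind task has value at least $1-\zeta$ at $x$ and at most $\zeta$ at $s$. □

## 4. DISCUSSION

Sorg and Singh [20] argued that the cost of learning a soft homomorphism could be amortized over many tasks. Our results describe what happens when all tasks are required. Exact reuse forces the mapping to be discrete up to bisimilarity. Approximate reuse forces the domains to be close in the bisimulation metric, but in the worst case only once the error falls below roughly $(|A|\log n)^{-H}$. Above that level, domains that look unrelated can be nearly interchangeable. With action mappings, an efficient method that certifies reusability must miss some pairs whose gap is zero, unless P = NP.

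The bisimulation metric has exact characterizations that resemble Theorem 1. It is the largest gap over the formulas of a real-valued logic [8], and it is the optimal value function of a coupled MDP on pairs of states [11]. The logic uses negation, and the coupled MDP runs both systems at once, so neither is a task that an agent in one domain could face. Theorems 1 and 3 quantify the cost of that restriction. Transition kernels can also be recovered from goal-conditioned values [14], but there the state space is given and no mapping has to be found. Corollary 4 is related to the undecidability of trace refinement [12], which concerns exact inclusion over an unbounded horizon.

Several gaps remain. We have not optimized the constant $C$, and a factor $O(\log\log n)$ separates the bases in Theorems 1 and 3. For a bounded number of actions, we do not know whether another polynomial-time measure can remove the factor $\log n$. The witnessing task has polynomial size, but our proof does not construct it in polynomial time. Finally, we assume known models and a class of tasks with memory and side choices. Transfer across a narrower family of tasks can succeed with less shared structure.
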